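\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem*{cor*}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Computing Minimax Regret in One-Shot Multi-Arm RCTs:\\
Inapproximability with Correlated Arms\\
and an Explicit Rule for Many Independent Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
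\maketitle

\begin{abstract}
We ask whether the minimax-regret (MMR) problem of selecting the best arm
in a one-shot randomized controlled trial (RCT) can be solved efficiently
as the number of arms grows. The reward estimates are multivariate normal
(MVN), and the only input is their covariance matrix. We prove that it is
NP-hard to approximate the minimax regret within any factor below
$2-\sqrt3/2\approx1.134$, even when every arm has unit variance. Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method can therefore
list the atoms of an approximately least-favorable prior, or find the
sample size needed for a given regret guarantee to within 28 percent.
Unequal variances across many independent arms are much easier to handle.
For that case we give an explicit rule: subtract an arm-specific hurdle,
obtained from one scalar equation, and then pick the winner. With $J$ arms
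whose variances have bounded ratios, its worst-case regret is within a
factor $1+O(1/\log J)$ of the optimum. The hurdle charges each arm about
$\sqrt{\log\log J}$ standard errors.
\end{abstract}

\section{Introduction}

A randomized controlled trial (RCT) with many arms usually ends with a
vector of estimated rewards, a covariance matrix, and the need to choose one
arm. The minimax-regret (MMR) criterion tells the decision-maker (DM) how to
choose, what guarantee the choice carries, and how large the trial has to
be. For two arms, and for exchangeable arms, picking the winner is optimal
and the guarantee is easy to calculate. For a general covariance matrix,
\citet{Joo} proposes to search numerically for nature's least-favorable
prior and to respond with the Bayes rule. He describes this program as
computationally tractable and illustrates it with two and three arms. His
examples also suggest that the optimal rule penalizes noisy arms.

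We show that no method can carry out this program efficiently for all
covariance matrices, even approximately, under the standard assumptions of
complexity theory. Our main theorem states that it is NP-hard to approximate
the minimax regret within a factor of $1.13$. The theorem concerns the
selection problem in its plainest form. The arms are listed explicitly, the
means are unrestricted, the noise is Gaussian with known covariance, and all
variances equal one. The same obstacle applies to finding a least-favorable
prior, to sizing a trial, and to comparing two designs.

Our results separate two departures from exchangeability. Correlation makes
the problem hard. Heteroskedasticity among many independent arms does not.
For independent arms we give explicit upper and lower bounds on the minimax
regret whose gap vanishes as the number of arms grows, together with a rule
that attains the upper bound. The rule confirms that noisy arms should be
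penalized in this regime, and it gives the size of the penalty.

The hardness is not evident from the form of the problem. Bayes regret is
concave in the prior, and the parameter space has no constraint into which a
combinatorial problem could be written. The difficulty has to come from
nature's incentives. We construct two families of arms that share the same
noise factors but reward opposite behavior. Against one family, nature does
best by keeping the factor means essentially fixed. Against the other, it
does best by dispersing them as widely as the noise. A third component
rewards nature for keeping many groups of arms in contention, so a single
pattern of fixed and dispersed factors must serve all these groups at once.
Deciding whether such a pattern exists is NP-hard. The main analytical task
is to show that no prior, however complicated, can get around the lack of
such a pattern.

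\subsection{Related Literature}

The closest work is \citet{Joo}, whose model we adopt. He argues that some
least-favorable prior has one support point per arm. We do not use that
claim, and our lower bound applies to every algorithm. The MMR approach to
treatment choice was developed by \citet{Manski}, \citet{HP} and
\citet{Tetenov}, and was applied to trial size by \citet{MT}. Optimality of
the pick-the-winner (empirical success) rule under permutation invariance
goes back to \citet{Bahadur} and \citet{Eaton}. \citet{GM} and
\citet{Masten} study selection with unequal precision. Rules that subtract a
multiple of the standard error have been proposed on other grounds, for
example by \citet{CLRS}. Our hurdle is built from the two-arm worst-case
regret function in \citet{Tetenov}; the multi-arm optimality bound is new.

\citet{AF} and \citet{GH} give general algorithms for approximating minimax
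rules. These rely on computing nature's best response or on discretizing the
parameter space. Hardness results are known for minimax regret in
combinatorial optimization \citep{KY} and for general nonconvex min-max
problems \citep{DSZ}. There the input specifies a feasible set, a set of
scenarios, or a payoff function. We know of no earlier hardness result,
exact or approximate, for the one-shot Gaussian selection problem.

On the positive side, a Gaussian-prior argument as in \citet{MXJ} shows that
the minimax regret is within a universal constant of the expected maximum of
the noise. That expectation is easy to simulate. Some constant factor is
thus achievable in polynomial time, and our theorem shows that the factor
cannot be brought close to one.

Our proof borrows several tools. The combinatorial part combines Label Cover
\citep{ALMSS,Raz}, Fourier decoding as in \citet{Hastad}, the extractors of
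\citet{Zuckerman}, and a greedy code construction in the manner of
\citet{GHSZ}. The lower bound on regret uses soft covering \citep{Wyner},
the idea of quiet planting \citep{KZ}, and an identity of \citet{Verdu}. The
upper bound starts from the regret of posterior sampling \citep{RVR} and
uses a truncated form of the relation between information and estimation
error of \citet{GSV}.

\medskip
Section \ref{sec:main} sets up the problem and states the main theorem.
Section \ref{sec:constr} constructs the hard covariance matrices. Section
\ref{sec:indep} treats independent arms, and Section \ref{sec:concl}
concludes. Proofs are in the Appendix.

\section{Inapproximability of the MVN Selection Problem}\label{sec:main}

\subsection{The Selection Problem Setup}

\paragraph{Setup and Notation}
The DM observes $X=\theta+Z$, where $\theta\in\R^J$ is unknown,
$Z\sim\N(0,\Sigma)$, and $\Sigma$ is known. A rule $\phi$ is a measurable
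map from $\R^J$ to the probability simplex on $[J]=\{1,\dots,J\}$. We write
$|\cdot|$ for the Euclidean norm, $e_j$ for the $j$-th unit vector, and
$y_A$ for the restriction of a vector $y$ to a set $A$ of coordinates.
Logarithms are natural.

\paragraph{Loss, Risk, and the Solution Concept}
The regret of a rule and the minimax regret are
\[
R(\theta,\phi)=\max_j\theta_j-\E_\theta\ip{\theta}{\phi(X)},\qquad
V(\Sigma)=\inf_\phi\sup_{\theta\in\R^J}R(\theta,\phi).
\]
All priors below have finite second moments. The Bayes regret of a prior
$\pi$ is
\[
\cR(\pi,\Sigma)=\E\max_j\theta_j-\E\max_j\E[\theta_j\mid X].
\]
For positive definite $\Sigma$, the minimax theorem (Lemma \ref{lem:basic})
gives
\begin{equation}\label{eq:dual}
V(\Sigma)=\sup_\pi\cR(\pi,\Sigma).
\end{equation}
Singular matrices appear only in intermediate steps. For them we take
\eqref{eq:dual} as the definition of $V$.

\subsection{The Main Theorem}

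\begin{thm}[Inapproximability of Minimax Regret]\label{thm:main}
Fix $\alpha$ with $1<\alpha<2-\sqrt3/2$. Given a rational positive definite
matrix $\Sigma$ with unit diagonal and a rational $v\ge1$, it is NP-hard to
distinguish
\[
V(\Sigma)\ge\alpha v\qquad\text{from}\qquad V(\Sigma)\le v.
\]
This remains true if the eigenvalues of $\Sigma$ are bounded below by a
positive constant depending only on $\alpha$. It also remains true if the
parameter space is $[-B,B]^J$ for any $B\ge\log J$.
\end{thm}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Below, to approximate a positive number within a factor $\alpha$ means to
return a value between that number and $\alpha$ times it.

\begin{cor*}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time
algorithm performs any of the following tasks for every correlation matrix
$\Sigma$:

(i) Approximate $V(\Sigma)$ within a factor $1.13$.

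(ii) List the atoms and weights of a prior $\pi$ with
$\cR(\pi,\Sigma)\ge V(\Sigma)/1.13$.

(iii) Given $\epsilon>0$, approximate within a factor $1.28$ the least
sample size $N$ with $V(\Sigma/N)\le\epsilon$.

(iv) Given $\sigma>0$, decide which of the designs $\Sigma$ and $\sigma^2I$
has the smaller minimax regret, when the two values are promised to differ
by a factor of at least $1.06$.
\end{cor*}

\section{Construction of the Hard Covariance Matrices}\label{sec:constr}

In this section, we turn a 3SAT formula into a system of sets and then into
a covariance matrix. Propositions \ref{prop:yes} and \ref{prop:no} show that
the minimax regret of this matrix reveals whether the formula is
satisfiable.

\subsection{A Hard System of Sets}

For a vector $y$ indexed by $\Omega$ and a set $A\subset\Omega$, let
$\bar y(A)$ be the average of $y$ over $A$.

\begin{lem}[Hard Set System]\label{lem:sets}
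Fix $\delta\in(0,1)$. From a 3SAT formula one can compute in polynomial time
an integer $n$ at least as large as the formula's length, a finite set
$\Omega$, a set $\cS$ partitioned into nonempty groups $\cS_1,\dots,\cS_n$,
and, for each $s\in\cS$, two disjoint sets $A_s^+,A_s^-\subset\Omega$. All
the sets $A_s^\pm$ have the same size, which is at most $C_\delta\log n$,
and the following hold:

(i) If the formula is satisfiable, there are $\Omega^+\subset\Omega$ and
$s(c)\in\cS_c$ such that $A^+_{s(c)}\subset\Omega^+$ and
$A^-_{s(c)}\cap\Omega^+=\emptyset$ for every $c\in[n]$.

(ii) If it is not, then for every $y\in[0,1]^\Omega$, at most $n^\delta$
groups contain an $s$ with $\bar y(A_s^-)-\bar y(A_s^+)>\delta$.
\end{lem}
\begin{proof}See Appendix \ref{app:sets}.\end{proof}

\subsection{The Arms and Their Covariance}

Fix a small rational $\eta>0$. From now on $n$ is sufficiently large in
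terms of $\eta$. Constants in $O(\cdot)$ are absolute, constants in
$O_\eta(\cdot)$ may depend on $\eta$, and $o(1)$ refers to $n\to\infty$ with
$\eta$ fixed. Choose an integer $M\ge1$ with
\begin{equation}\label{eq:M}
\log\E\exp\{(g^2-M)_+/4\}\le\eta^2,\qquad g\sim\N(0,1),
\end{equation}
and apply Lemma \ref{lem:sets} with $\delta=\eta^3/M$. Put
\[
\Lambda=\log|\cS|,\qquad L=\lceil\Lambda/\eta^5\rceil,\qquad
n_1=\lceil e^L\rceil .
\]
Then $\log n\le\Lambda\le L=O_\eta(\log n)$. Replacing each element of
$\Omega$ by the same number of copies preserves (i). It preserves (ii) too,
as one sees by averaging $y$ over the copies. We may therefore assume that
the common size $d$ of the sets $A_s^\pm$ satisfies
\begin{equation}\label{eq:d}
L\le\frac{L^3}{\eta^6\log^2n}\le d=O_\eta(\log n).
\end{equation}
We fix an order on $\Omega$, which identifies each $\R^{A_s^\pm}$ with
$\R^d$.

Let $\cZ$ be the set of points of the grid
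$\lceil d/(\eta\sqrt L)\rceil^{-1}\mathbb Z^d$ in the unit ball. Rounding
toward zero shows that every unit vector is within $\eta\sqrt{L/d}$ of
$\cZ$. Up to scale, $\cZ$ consists of the integer points in a ball of radius
$O_\eta(\sqrt d)$. Hence $|\cZ|=e^{O_\eta(d)}$, and $\cZ$ can be listed in
polynomial time.

\begin{lem}[A Code with Few Words near Any Direction]\label{lem:code}
One can compute in polynomial time unit vectors $f_1,\dots,f_{n_1}\in\R^d$
such that, for every $y\in\R^d$, at most $\ell_0=O_\eta(\log n)$ indices $k$
satisfy $\ip{f_k}{y}>(1+\eta)\sqrt{2L/d}\,|y|$.
\end{lem}
\begin{proof}See Appendix \ref{app:code}.\end{proof}

There is one independent standard normal noise factor for each group
$c\in[n]$ and one for each $\omega\in\Omega$. The arms are the triples
$j=(s,k,z)\in\cS\times[n_1]\times\cZ$, so $J=n^{O_\eta(1)}$. Put
\[
w=1-\frac{\sqrt3}{2},\qquad a_0=\frac{w}{\sqrt{2\log n}},\qquad
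a_1=\frac{2}{3\sqrt{2L}},\qquad a_2=\frac{2}{3\sqrt d}.
\]
For $s\in\cS_c$, the loading vector $t_j$ of arm $j=(s,k,z)$ is defined by
\begin{equation}\label{eq:load}
\ip{t_j}{y}=a_0y_c+a_1\ip{f_k}{y_{A_s^-}}+a_2\ip{z}{y_{A_s^+}},
\qquad y\in\R^n\times\R^\Omega .
\end{equation}
We call these the group, code and ball terms. Every loading satisfies
$|t_j|\le\bar a$, where $\bar a=(\log n)^{-1/2}$. Let $T$ be the matrix with
rows $t_j^\top$, and let $\Sigma_0=TT^\top$.

\subsection{The Value of the Game}

\begin{prop}[Satisfiable Formulas]\label{prop:yes}
If the formula is satisfiable, some prior $\pi$ with
$\E\|\theta\|_\infty^2=O_\eta(1)$ has $\cR(\pi,\Sigma_0)\ge1+w-O(\eta)$.
\end{prop}
\begin{proof}See Appendix \ref{app:yes}.\end{proof}

\begin{prop}[Unsatisfiable Formulas]\label{prop:no}
If the formula is not satisfiable, every prior $\pi$ has
$\cR(\pi,\Sigma_0)\le1+O(\eta)$.
\end{prop}
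\begin{proof}See Appendix \ref{app:no}.\end{proof}

The intuition for the constants is as follows. Let $\rho$ be the share of
the noise variance on a set of factors that the DM can identify as noise. It
equals $1$ if the factor means are known, and $1/2$ if they are standard
normal. The code term can earn nature $\frac23\sqrt{\rho}$, which is largest
at $\rho=1$. The ball term can earn $\frac23\sqrt{\rho(1-\rho)}$, which is
largest at $\rho=1/2$. With different values of $\rho$ on $A_s^-$ and
$A_s^+$, the two terms together earn $1$. With a common value they earn at
most $\sqrt3/2$, at $\rho=3/4$. The group term earns $w$, but only if the DM
cannot narrow the best group down to a very short list.

For a satisfiable formula, nature disperses the factors in $\Omega^+$ and
collects $1+w$. Otherwise, few groups have different values of $\rho$ on
their two sets. Nature can put the best arm in one of those groups and earn
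$1$, or put it elsewhere and earn $w+\sqrt3/2=1$.

\section{An Explicit Rule for Independent Arms}\label{sec:indep}

In this section, $J\ge2$ and
$\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_J^2)$ is positive
definite. Let $\sigma_{\max}=\max_j\sigma_j$, let $\Phi$ be the standard
normal distribution function, and let $\bar\Phi=1-\Phi$. For $v>0$, define
the \emph{hurdle}
\begin{equation}\label{eq:hurdle}
c_j(v)=\min_{y\in\R}\Big\{\sigma_jy+\frac{v}{\Phi(y)}\Big\}.
\end{equation}
This is the highest threshold that arm $j$ can be asked to clear, against a
known alternative, if the regret from wrongly rejecting it may never exceed
$v$. It increases continuously from $-\infty$ to $\infty$ in $v$. Hence a
unique $v^*$ solves
\begin{equation}\label{eq:vstar}
\sum_{j=1}^J\bar\Phi\big(c_j(v^*)/\sigma_j\big)=1 .
\end{equation}
Write $c_j=c_j(v^*)$. The \emph{hurdle rule} $\phi^*$ selects
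$\arg\max_j(X_j-c_j)$.

\begin{thm}[Near-Minimaxity of the Hurdle Rule]\label{thm:indep}
The following hold:

(i) $v^*\le V(\Sigma)\le\sup_\theta R(\theta,\phi^*)\le
v^*+\sum_j\E(Z_j-c_j)_+$.

(ii) If $v^*\ge\sigma_{\max}$, the last sum is at most
$\sigma_{\max}^2/v^*$, and $\sigma_i>\sigma_j$ implies $c_i>c_j$.

(iii) $c_j=v^*+(1+o(1))\,\sigma_j\sqrt{2\log(v^*/\sigma_j)}$ as
$v^*/\sigma_j\to\infty$.
\end{thm}
\begin{proof}See Appendix \ref{app:indep}.\end{proof}

\begin{cor*}
Fix $\underline\sigma\in(0,1)$, and let $J\to\infty$ with all
$\sigma_j\in[\underline\sigma,1]$. Then $V(\Sigma)$ is of order
$\sqrt{\log J}$, and the worst-case regret of the hurdle rule exceeds it by
$O(1/\sqrt{\log J})$, with constants depending only on $\underline\sigma$.
If $\sigma_1=\underline\sigma$ and all other $\sigma_j$ equal $1$, the
worst-case regret of the empirical success rule exceeds $V(\Sigma)$ by at
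least $(1-\underline\sigma-o(1))\sqrt{\log\log J}$.
\end{cor*}

\section{Concluding Remarks}\label{sec:concl}

The minimax regret of a one-shot multi-arm RCT is NP-hard to approximate
within 13 percent. Accurate methods for large trials must therefore use
structure in the covariance matrix, and the hurdle rule shows that
independence is one structure that helps. Two questions remain open. The
first is the best approximation factor achievable in polynomial time. The
second arises because Theorem \ref{thm:main} concerns values, priors and
designs. It rules out a fast procedure that reports a nearly optimal regret
guarantee. It does not rule out a fast selection rule that is nearly minimax
but does not reveal its own worst-case regret.

\appendix
\part*{Appendix}

\section{Preliminary Results}

\begin{lem}[Duality, Scaling, and Added Noise]\label{lem:basic}
Equation \eqref{eq:dual} holds for positive definite $\Sigma$. For positive
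semidefinite $\Sigma,\Gamma$, for $a>0$, and for $Z'\sim\N(0,\Gamma)$,
\[
V(a^2\Sigma)=aV(\Sigma),\qquad
\cR(\pi,\Sigma)\le\cR(\pi,\Sigma+\Gamma),\qquad
V(\Sigma+\Gamma)\le V(\Sigma)+\E\max_jZ'_j .
\]
\end{lem}
\begin{proof}
The rules form a convex, weak$^*$ compact subset of $L^\infty(\R^J)^J$. For
positive definite $\Sigma$, the average regret under a finitely supported
prior is affine in the prior, and affine and continuous in the rule. The
Kneser--Fan minimax theorem gives ``$\le$'' in \eqref{eq:dual}, and the
reverse inequality is immediate.

The scaling identity follows by rescaling $\theta$ and $X$. The first
inequality holds because the DM can add independent noise to the data. For
the second, let $\theta\sim\pi$, let $\theta'=\theta+Z'$ with $Z'$
independent, and let $\phi$ be Bayes for the law of $\theta'$ under
$\Sigma$. Then $\E\max_j\theta_j\le\E\max_j\theta_j'$ and
$\E\ip{\theta}{\phi}\ge\E\ip{\theta'}{\phi}-\E\max_jZ_j'$. Subtracting gives
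the claim.
\end{proof}

We will use the following observation process. Let $\mu$ be a
square-integrable random vector, let $b$ be side information, and let $U$ be
a random label with finitely many values. Let $W$ be a standard Brownian
motion independent of $(\mu,b,U)$. Put
\begin{equation}\label{eq:process}
Y_\gamma=\gamma\mu+W_\gamma,\qquad
\F_\gamma=\sigma(b,\,Y_{\gamma'}:\gamma'\le\gamma),\qquad
\hat\mu_\gamma=\E[\mu\mid\F_\gamma].
\end{equation}
The next lemma says that, at most precisions $\gamma$, learning a label that
was already fairly likely barely moves the posterior mean.

\begin{lem}[Likely Labels Are Uninformative]\label{lem:likely}
Let $p_\gamma(u)=\Pr(U=u\mid\F_\gamma)$ and
$\Delta_\gamma=\E[\mu\mid\F_\gamma,U]-\hat\mu_\gamma$. For every $\kappa>0$,
\[
\int_0^1\E\big[|\Delta_\gamma|^2\,\one\{p_\gamma(U)>e^{-\kappa}\}\big]
\,d\gamma\le2\kappa .
\]
\end{lem}
\begin{proof}
Let $\Delta_\gamma(u)=\E[\mu\one\{U=u\}\mid\F_\gamma]/p_\gamma(u)
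-\hat\mu_\gamma$, taken to be zero if $p_\gamma(u)=0$. Then
$\Delta_\gamma=\Delta_\gamma(U)$. By Theorem \ref{thm:filter}(i),
$p_\gamma(u)$ is a bounded continuous martingale whose quadratic variation
has density $p_\gamma(u)^2|\Delta_\gamma(u)|^2$. Define
$\Psi(x)=\int_0^x(\kappa+\log r)_+\,dr$ on $[0,1]$. Then
$0\le\Psi(x)\le\kappa x$, the derivative $\Psi'$ is bounded and Lipschitz,
and $\Psi''(x)=\one\{x>e^{-\kappa}\}/x$ almost everywhere. It\^o's formula
applies to such functions and gives
\[
\frac12\int_0^1\E\big[p_\gamma(u)|\Delta_\gamma(u)|^2
\one\{p_\gamma(u)>e^{-\kappa}\}\big]d\gamma
=\E\Psi(p_1(u))-\E\Psi(p_0(u))\le\kappa\Pr(U=u).
\]
Sum over $u$.
\end{proof}

\begin{lem}[Hidden Signals]\label{lem:hidden}
(i) Let $f_1,\dots,f_m$ be unit vectors, let $\varsigma\ge0$, and let
$0<\lambda\le\sqrt{2\log m}$. Suppose that, for each $k$, at most $\ell$
indices $i$ have $\ip{f_i}{f_k}>\varsigma$. Then
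\[
\KL\Big(\frac1m\sum_k\N(\lambda f_k,I)\,\Big\|\,\N(0,I)\Big)
\le\lambda^2\varsigma+\log(2\ell+2)+\lambda\sqrt{2\log(\ell+1)} .
\]
(ii) Let $n_2=\lceil2^{d/2}\rceil$. There are $x_1,\dots,x_{n_2}\in\R^d$
with
\[
\frac1{n_2}\sum_i(|x_i|-\sqrt d)^2\le6,\qquad
\KL\Big(\frac1{n_2}\sum_i\N(x_i,I)\,\Big\|\,\N(0,2I)\Big)\le3+3\sqrt{2d}.
\]
\end{lem}
\begin{proof}
Let $G$ be a standard normal vector.

(i) The likelihood ratio at $\lambda f_k+G$ is
$m^{-1}\sum_i\exp\{\lambda^2\ip{f_i}{f_k}+\lambda\ip{f_i}{G}-\lambda^2/2\}$.
Write it as $S_1+S_2$, where $S_1$ collects the terms with
$\ip{f_i}{f_k}\le\varsigma$. Since $\E S_1\le e^{\lambda^2\varsigma}$,
Jensen's inequality gives $\E\log(1+S_1)\le\log2+\lambda^2\varsigma$. Each
of the at most $\ell$ terms of $S_2$ is at most $e^{\lambda\ip{f_i}{G}}$, so
$\E\log(1+S_2)\le\log(\ell+1)+\lambda\sqrt{2\log(\ell+1)}$. Now use
$S_1+S_2\le(1+S_1)(1+S_2)$.

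(ii) Draw the $x_i$ independently from $\N(0,I)$. Let $r(x,y)$ be the
density of $\N(x,I)$ with respect to $\N(0,2I)$ at $y$. Then
$\E r(x_i,y)=1$ for each $y$. By symmetry and Jensen's inequality in
$x_2,\dots,x_{n_2}$, the expected divergence is at most
$\E\log\{1+r(x_1,x_1+G)/n_2\}$. We have
\[
\log r(x_1,x_1+G)=\tfrac d2\log2+\tfrac14|x_1+G|^2-\tfrac12|G|^2 .
\]
Each of the two quadratic terms has mean $d/2$ and variance $d/2$. The
expected divergence is thus at most $\log2+\sqrt{2d}$. Also,
$\E(|x_1|-\sqrt d)^2\le\E(|x_1|^2-d)^2/d=2$. By Markov's inequality, each
required bound fails with probability at most $1/3$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Lemma \ref{lem:sets}}\label{app:sets}

\paragraph{Construction:}
Take the Label Cover instance of Theorem \ref{thm:lc} with
$\epsilon=(\delta/8)^2$. By taking disjoint copies, we may assume that
$|\mathcal U|$ is at least the length of the formula. Let $l$ be the least
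integer with $2^{\delta l/2}\ge|\mathcal U|$, put $n=2^l$, and identify
$[n]$ with $\{0,1\}^l$. Take the extractor of Theorem \ref{thm:ext} with
error $\delta/4$. Let $u(c,i)\in\mathcal U$ be $\mathrm{Ext}(c,i)$ reduced
modulo $|\mathcal U|$. Under this reduction, a uniform output gives each
vertex probability at most $2/|\mathcal U|$.

Let $H>q$ be a power of two. Let $\chi_1,\dots,\chi_q:[H]\to\{\pm1\}$ be
distinct nonconstant Walsh characters; they have mean zero and are
orthonormal. Put $\Omega=[\tau]\times\mathcal V\times[H]$ and
$\cS_c=\{c\}\times[q]^\tau$. For $s=(c,\beta_1,\dots,\beta_\tau)$, put
\[
A_s^\pm=\big\{(i,v,x):\ v\text{ is adjacent to }u=u(c,i)
\text{ and }\chi_{\psi_{uv}(\beta_i)}(x)=\pm1\big\}.
\]
Each set has $\tau DH/2\le C_\delta\log n$ elements, and $|\cS|=nq^\tau$ is
polynomial in $n$.

\paragraph{Proof of (i):}
Let $\beta(\cdot)$ be a labeling that satisfies all edges. Take
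$\Omega^+=\{(i,v,x):\chi_{\beta(v)}(x)=1\}$, and let $s(c)$ have
$\beta_i=\beta(u(c,i))$.

\paragraph{Proof of (ii):}
Define
\[
\hat y_{iv}(\beta)=\frac1H\sum_xy(i,v,x)\chi_\beta(x),\qquad
F_i(u)=\max_{\beta\in[q]}\Big|\frac1D\sum_{v\sim u}
\hat y_{iv}(\psi_{uv}(\beta))\Big|\in[0,1].
\]
For $s\in\cS_c$ we have
$|\bar y(A_s^+)-\bar y(A_s^-)|\le\frac2\tau\sum_iF_i(u(c,i))$.

Fix $i$. By Bessel's inequality, $\sum_\beta\hat y_{iv}(\beta)^2\le1$. We
can therefore give $v$ a random label that equals $\beta$ with probability
at least $\hat y_{iv}(\beta)^2$. Give $u$ the label that attains $F_i(u)$.
The expected fraction of satisfied edges is at least the average of
$F_i(u)^2$ over $u$. Hence the average of $F_i$ is at most $\delta/8$.

Suppose that more than $n^\delta$ groups have
$\tau^{-1}\sum_iF_i(u(c,i))>\delta/2$, and draw $c$ uniformly from them.
Theorem \ref{thm:ext} bounds the mean of this quantity by
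$2\cdot\delta/8+\delta/4=\delta/2$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:code}}\label{app:code}

Choose the $f_k$ one at a time from $\{\pm d^{-1/2}\}^d$. For $z\in\cZ$, let
$N(z)$ count the vectors chosen so far that satisfy
$\ip{f_k}{z}>\sqrt{2L/d}$. At each step, choose the vector that minimizes
$\sum_{z\in\cZ}e^{N(z)}$. This takes polynomial time because
$d=O_\eta(\log n)$.

By Hoeffding's inequality, a uniformly random choice raises a given $N(z)$
with probability at most $e^{-L}$. Each step therefore multiplies the sum by
at most $1+(e-1)e^{-L}$. After $n_1\le2e^L$ steps,
$N(z)\le\ell_0=\lceil\log|\cZ|\rceil+4$ for every $z$. Given a unit vector
$y$, choose $z\in\cZ$ within $\eta\sqrt{L/d}$ of it. Every $k$ with
$\ip{f_k}{y}>(1+\eta)\sqrt{2L/d}$ is then counted by $N(z)$. \qed

\subsection{Proof of Proposition \ref{prop:yes}}\label{app:yes}

\paragraph{Step 1. The prior:}
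Take $\Omega^+$ and $s(\cdot)$ from Lemma \ref{lem:sets}(i), and
$x_1,\dots,x_{n_2}$ from Lemma \ref{lem:hidden}(ii). Choose $z_i\in\cZ$ with
$\ip{z_i}{x_i}\ge(1-\eta)|x_i|$. Call the arms of the form $(s(c),k,z_i)$
\emph{active}. Set $b_j=0$ for active arms and $b_j=-\bar a\sqrt{2\log J}$
for all others.

Draw $(c,k,i)$ uniformly from $[n]\times[n_1]\times[n_2]$. Let $\mu$ equal
$\sqrt{2\log n}\,e_c$ on the group factors, $\sqrt{2L}f_k$ on $A^-_{s(c)}$,
and $x_i$ on $A^+_{s(c)}$. Let its coordinates on the rest of $\Omega^+$ be
independent standard normals, and let all other coordinates be zero. Denote
this law by $P$, and put $\theta=b+T\mu$.

The part of $\mu$ determined by $(c,k,i)$ has mean squared norm
$O_\eta(\log n)$. The Gaussian part contributes $O(\bar a^2\log J)$ to
$\E\|\theta\|_\infty^2$. Hence $\E\|\theta\|_\infty^2=O_\eta(1)$.

Define the convex, $\bar a$-Lipschitz function
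$h(y)=\max_j\{b_j+\ip{t_j}{y}\}$. Evaluating the arm $(s(c),k,z_i)$ gives
\begin{equation}\label{eq:oracle}
\E_Ph(\mu)\ge w+\tfrac23+\tfrac23-O(\eta).
\end{equation}

\paragraph{Step 2. The data are nearly Gaussian:}
Let $Q$ be the law under which $\mu$ is standard normal on $\Omega^+$ and
zero elsewhere. Let $P_\gamma$ and $Q_\gamma$ be the corresponding laws of
$Y_\gamma$ in \eqref{eq:process}. Under $P_1$ and given $c$, the four blocks
of coordinates $[n]$, $A^-_{s(c)}$, $A^+_{s(c)}$ and the rest are
independent, and the last block has the same law as under $Q_1$. Apply the
chain rule, starting with the block $[n]$, and use convexity of the
divergence for the conditional law of the other blocks. This bounds
$\KL(P_1\|Q_1)$ by a sum of three divergences.

For the block $[n]$, Lemma \ref{lem:hidden}(i) with $\varsigma=0$ and
$\ell=1$ gives $o(\log n)$. For $A^-_{s(c)}$, the same lemma with
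$\varsigma=(1+\eta)\sqrt{2L/d}$ and $\ell=\ell_0$ gives
$6\eta^3\log n+o(\log n)$, by \eqref{eq:d}. For $A^+_{s(c)}$, Lemma
\ref{lem:hidden}(ii) gives $o(\log n)$. Thus
$\KL(P_1\|Q_1)\le7\eta^3\log n$.

The posterior mean under $Q$ is the vector $m_\gamma$ that equals
$Y_\gamma/(1+\gamma)$ on $\Omega^+$ and zero elsewhere. By Theorem
\ref{thm:filter}(ii), some $\gamma\in[1-\eta,1]$ satisfies
\[
\E_P|\hat\mu_\gamma-m_\gamma|^2\le14\eta^2\log n,\qquad
\KL(P_\gamma\|Q_\gamma)\le7\eta^3\log n .
\]
Under $Q$, the restriction of $m_\gamma$ to $\Omega^+$ is
$\sqrt{\gamma/(1+\gamma)}\,G$ with $G$ standard normal, and
$\gamma/(1+\gamma)\le1/2$. The Lipschitz property of $h$ and fact (G2) of
Appendix \ref{app:other} now give
\begin{equation}\label{eq:transfer}
\E_Ph(\hat\mu_\gamma)\le\E_Ph(m_\gamma)+O(\eta)\le\E_Qh(m_\gamma)+O(\eta).
\end{equation}

\paragraph{Step 3. The DM's reward:}
For an active arm, the group and code terms of $\ip{t_j}{m_\gamma}$ vanish.
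By (G1), the positive part of the maximum over the inactive arms has
$Q$-expectation at most $\bar a$. Hence
\[
\E_Qh(m_\gamma)\le\frac{a_2}{\sqrt2}\,
\E\max_{c,i}\ip{z_i}{G_{A^+_{s(c)}}}_++\bar a .
\]
Define $\beta\in(0,1)$ by $(1-\beta^2)^{(d-1)/2}=1/(n^2n_2)$. Since
$\log n\le\eta^5d$, we have $\beta\le1/\sqrt2+O(\eta)$. By (G3) and a union
bound, with probability at least $1-1/n$,
$\ip{z_i}{G_{A^+_{s(c)}}}\le\beta|G_{A^+_{s(c)}}|$ for all $c$ and $i$. By
(G1), $\max_c|G_{A^+_{s(c)}}|$ has $L^2$ norm at most $(1+O(\eta))\sqrt d$.
It follows that
\begin{equation}\label{eq:dm}
\E_Qh(m_\gamma)\le\frac{a_2}{\sqrt2}\,(\beta+n^{-1/2})(1+O(\eta))\sqrt d
+\bar a\le\tfrac13+O(\eta).
\end{equation}

\paragraph{Step 4. Conclusion:}
Given $\theta$, the vector $X=b+TY_\gamma/\gamma$ has law
$\N(\theta,\Sigma_0/\gamma)$. It is a function of $Y_\gamma$, so
$\E\max_j\E[\theta_j\mid X]\le\E_Ph(\hat\mu_\gamma)$. By
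\eqref{eq:oracle}--\eqref{eq:dm}, the Bayes regret under $\Sigma_0/\gamma$
is at least $1+w-O(\eta)$. Take $\pi$ to be the law of
$\sqrt\gamma\,\theta$. \qed

\subsection{Proof of Proposition \ref{prop:no}}\label{app:no}

\paragraph{Step 1. Regret is bounded by the estimated noise of the best
arm:}
Let $\theta\sim\pi$. Write $\theta=b+T\mu$, where $b$ is orthogonal to the
range of $T$ and $\mu$ lies in the range of $T^\top$. Use the process
\eqref{eq:process} and realize the data as $X=b+TY_1$. Observing $X$ is
equivalent to observing $b$ and the projection of $Y_1$ on the range of
$T^\top$. The remaining information in $\F_1$ consists of the orthogonal
component of $W_1$ and a Brownian bridge, which are independent of
$(\theta,X)$. Hence $\E[\theta\mid X]=b+T\hat\mu_1$.

Let $j^*=(s^*,k^*,z^*)$ be the best arm, with ties broken by a fixed order,
and let $c^*$ be the group of $s^*$. Write $A^\pm=A^\pm_{s^*}$. For
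$\gamma\in(0,1]$, put $G=W_\gamma/\sqrt\gamma$ and
$\hat G=\E[G\mid\F_\gamma]$. Then $G$ is standard normal and independent of
$\theta$, and $\hat G-G=\sqrt\gamma(\mu-\hat\mu_\gamma)$. Jensen's
inequality gives
\begin{equation}\label{eq:ts}
\cR(\pi,\Sigma_0)\le\E\theta_{j^*}-\E\max_j\{b_j+\ip{t_j}{\hat\mu_\gamma}\}
\le\E\ip{t_{j^*}}{\mu-\hat\mu_\gamma}
=\gamma^{-1/2}\,\E\ip{t_{j^*}}{\hat G}.
\end{equation}

\paragraph{Step 2. Choice of the precision:}
Apply Lemma \ref{lem:likely} to the three labels
\[
U_0=c^*,\quad U_1=s^*,\quad U_2=(s^*,k^*),\qquad\text{with}\qquad
\kappa_0=2\delta\log n,\quad\kappa_1=\kappa_2=2\Lambda .
\]
Let $H_i$ be the event that the realized value of $U_i$ has posterior
probability above $e^{-\kappa_i}$ given $\F_\gamma$. Divide the three bounds
by the respective $\kappa_i$ and add them. We obtain one
$\gamma\in[1-\eta,1]$, fixed from now on, at which the $i$-th integrand is
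at most $6\kappa_i/\eta$ for each $i$.

Let $\xi$ be a square-integrable vector that is measurable with respect to
$(\F_\gamma,U_i)$ and vanishes outside $H_i$. Conditioning on
$(\F_\gamma,U_i)$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:orth}
\big|\E\ip{\xi}{\hat G-G}\big|\le\sqrt{6\kappa_i/\eta}\;(\E|\xi|^2)^{1/2}.
\end{equation}
Also, if $\mathcal L$ is an $\F_\gamma$-measurable list of at most $\ell$
values of $U_i$, then conditioning on $\F_\gamma$ gives
\begin{equation}\label{eq:list}
\Pr(\{U_i\in\mathcal L\}\setminus H_i)\le\ell e^{-\kappa_i}.
\end{equation}
In particular, $\Pr(H_1^c)\le e^{-\Lambda}=o(1)$.

By Jensen's inequality, a convex function has no larger mean at $\hat G$
than at $G$. Together with (G1), this shows that
\[
a_0\max_c|y_c|+a_1\max_{s,k}|\ip{f_k}{y_{A_s^-}}|
+d^{-1/2}\max_s|y_{A_s^+\cup A_s^-}|
\]
has fourth moment $O(1)$ at both $y=G$ and $y=\hat G$. Events of probability
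$o(1)$ therefore contribute $o(1)$ to each normalized expectation below.

\paragraph{Step 3. The exceptional groups:}
Apply Lemma \ref{lem:sets}(ii) to $y_\omega=\min\{\hat G_\omega^2,M\}/M$.
The groups that contain an $s$ with $\bar y(A_s^-)-\bar y(A_s^+)>\delta$
form an $\F_\gamma$-measurable list of size at most $n^\delta$. Let $\cE$ be
the event that $c^*$ is on this list, and put
\[
p=\Pr(\cE),\qquad\rho_\pm=|\hat G_{A^\pm}|^2/d .
\]
Outside $\cE$,
\[
\rho_--\rho_+\le M\delta
+\max_s\frac1d\sum_{\omega\in A_s^-}(\hat G_\omega^2-M)_+ .
\]
The maximum is a convex function of $\hat G$, so we may replace $\hat G$ by
$G$ when bounding its mean. The inequality
$\E\max_sS_s\le4\log\sum_s\E e^{S_s/4}$ and \eqref{eq:M} bound that mean by
$4\Lambda/d+4\eta^2$. Hence
\begin{equation}\label{eq:rho}
\E[(\rho_--\rho_+)\one_{\cE^c}]\le O(\eta^2).
\end{equation}

\paragraph{Step 4. The group term:}
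By \eqref{eq:list}, $\Pr(\cE\setminus H_0)\le n^{-\delta}$. Use
\eqref{eq:orth} with $\xi=e_{c^*}\one_{\cE\cap H_0}$. Since $c^*$ is
independent of $G$, we have $\E|G_{c^*}|\le1$, and so
\[
a_0\E[\hat G_{c^*}\one_{\cE}]
\le a_0\big(1+\sqrt{12\delta\log n/\eta}\big)+o(1)=O(\eta).
\]
Outside $\cE$, bound $\hat G_{c^*}$ by
$\sqrt{2\log n}+(\max_c\hat G_c-\sqrt{2\log n})_+$. The last term has mean
at most one, by convexity and (G1). Therefore
\begin{equation}\label{eq:group}
a_0\E\hat G_{c^*}\le w(1-p)+O(\eta).
\end{equation}

\paragraph{Step 5. The code term:}
By Lemma \ref{lem:code}, at most $\ell_0e^\Lambda$ pairs $(s,k)$ satisfy
$\ip{f_k}{\hat G_{A_s^-}}>(1+\eta)\sqrt{2L/d}\,|\hat G_{A_s^-}|$. Let $\cE'$
be the event that $(s^*,k^*)$ is one of them. By \eqref{eq:list},
$\Pr(\cE'\setminus H_2)\le\ell_0e^{-\Lambda}=o(1)$. Use \eqref{eq:orth} with
$\xi$ equal to $f_{k^*}\one_{\cE'\cap H_2}$ on $A^-$ and zero elsewhere. As
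in Step 4,
\[
a_1\E[\ip{f_{k^*}}{\hat G_{A^-}}\one_{\cE'}]
\le a_1\big(1+\sqrt{12\Lambda/\eta}\big)+o(1)=O(\eta).
\]
Outside $\cE'$, the code term is at most $\frac23(1+\eta)\sqrt{\rho_-}$.
Therefore
\begin{equation}\label{eq:codeterm}
a_1\E\ip{f_{k^*}}{\hat G_{A^-}}\le\tfrac23\E\sqrt{\rho_-}+O(\eta).
\end{equation}

\paragraph{Step 6. The ball term:}
Let $\lambda^*=1/2$ on $\cE$ and $\lambda^*=3/4$ on $\cE^c$. Put
$\zeta=|\hat G_{A^+}-\lambda^*G_{A^+}|/\sqrt d$. Since $|z^*|\le1$ and $j^*$
is independent of $G$, we have $\E|\ip{z^*}{G_{A^+}}|\le1$. Therefore
\begin{equation}\label{eq:ball}
a_2\E\ip{z^*}{\hat G_{A^+}}\le\tfrac23\E\zeta+a_2 .
\end{equation}

Let $\mathcal D$ be $\cE$ or $\cE^c$. Use \eqref{eq:orth} with $i=1$ and
with $\xi$ equal to $\hat G\one_{\mathcal D\cap H_1}$ on $A^\pm$ and zero
elsewhere. Here $\E|\xi|^2=O(d)$ and $\Lambda/(\eta d)\le\eta^4$, so
\[
d^{-1}\E[\ip{\hat G_{A^\pm}}{G_{A^\pm}}\one_{\mathcal D}]
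=\E[\rho_\pm\one_{\mathcal D}]+O(\eta^2).
\]
The variable $|G_{A^\pm}|^2$ has the $\chi^2_d$ law, so
$d^{-1}\E[|G_{A^\pm}|^2\one_{\mathcal D}]=\Pr(\mathcal D)+o(1)$. For each
constant $\lambda\in[0,1]$ we conclude that
\begin{equation}\label{eq:quad}
d^{-1}\E\big[|\hat G_{A^\pm}-\lambda G_{A^\pm}|^2\one_{\mathcal D}\big]
=(1-2\lambda)\E[\rho_\pm\one_{\mathcal D}]+\lambda^2\Pr(\mathcal D)
+O(\eta^2).
\end{equation}

\paragraph{Step 7. Conclusion:}
First take $\mathcal D=\cE$. Equation \eqref{eq:quad} for $A^+$ with
$\lambda=1/2$ gives $\E[\zeta^2\one_\cE]=p/4+O(\eta^2)$. For $A^-$ with $\lambda=1$, the left side is nonnegative, so
$\E[\rho_-\one_\cE]\le p+O(\eta^2)$. By Cauchy--Schwarz,
\[
\E[(\zeta+\sqrt{\rho_-})\one_\cE]\le\tfrac32p+O(\eta).
\]
Next take $\mathcal D=\cE^c$. Equation \eqref{eq:quad} for $A^+$ with
$\lambda=3/4$, together with \eqref{eq:rho}, gives
\[
\E[(2\zeta^2+\rho_-)\one_{\cE^c}]
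=\E[(\rho_--\rho_+)\one_{\cE^c}]+\tfrac98(1-p)+O(\eta^2)
\le\tfrac98(1-p)+O(\eta^2).
\]
Since $(\zeta+\sqrt{\rho_-})^2\le\frac32(2\zeta^2+\rho_-)$, Cauchy--Schwarz
yields
\[
\E[(\zeta+\sqrt{\rho_-})\one_{\cE^c}]\le\tfrac{3\sqrt3}{4}(1-p)+O(\eta).
\]
Adding \eqref{eq:group}, \eqref{eq:codeterm} and \eqref{eq:ball}, we obtain
\[
\E\ip{t_{j^*}}{\hat G}\le w(1-p)+p+\tfrac{\sqrt3}{2}(1-p)+O(\eta)=1+O(\eta).
\]
None of the error terms depends on $\pi$. The proposition follows from
\eqref{eq:ts} and $\gamma\ge1-\eta$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Its Corollary}
\label{app:main}

\paragraph{Step 1. Passing to a correlation matrix:}
Define $r\in\R^J$ by $r_j=(\bar a^2-|t_j|^2)^{1/2}$. Put
\[
\Gamma=rr^\top+\frac{\eta^2}{\log J}I,\qquad
\nu^2=\bar a^2+\frac{\eta^2}{\log J},\qquad
\Sigma_1=\nu^{-2}(\Sigma_0+\Gamma).
\]
The matrix $\Sigma_1$ has unit diagonal. Its eigenvalues are at least
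$\eta^2\log n/(2\log J)$, which is bounded below in terms of $\eta$. The
expected maximum of an $\N(0,\Gamma)$ vector is at most
$\bar a+\sqrt2\eta=O(\eta)$.

Let $\Sigma$ be a symmetric rational matrix with unit diagonal whose entries
are within $J^{-2}$ of those of $\Sigma_1$. It can be computed in polynomial
time. The error has operator norm at most $1/J$, so
$(1-o(1))\Sigma_1\preceq\Sigma\preceq(1+o(1))\Sigma_1$. Lemma
\ref{lem:basic} and Propositions \ref{prop:yes}--\ref{prop:no} give
\[
\nu V(\Sigma)\ge1+w-O(\eta)\ \text{ if the formula is satisfiable},\qquad
\nu V(\Sigma)\le1+O(\eta)\ \text{ if it is not}.
\]
We have $1+w=2-\sqrt3/2>\alpha$ and $\nu\to0$. A sufficiently small $\eta$
and a rational $v=(1+O(\eta))/\nu$ therefore give the stated gap.

\paragraph{Step 2. Bounded parameter space:}
Restricting $\theta$ preserves the upper bound. The lower bound is witnessed
by the prior of Proposition \ref{prop:yes}, rescaled by $(1-o(1))/\nu$. This
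prior has $\E\|\theta\|_\infty^2=O_\eta(\log J)$. Since
$R(\theta,\phi)\le2\|\theta\|_\infty$, every rule satisfies
\[
\sup_{\theta\in[-B,B]^J}R(\theta,\phi)
\ge\E R(\theta,\phi)-2\E\|\theta\|_\infty^2/B .
\]
For $B\ge\log J$, the last term is $O_\eta(1)=o(1/\nu)$, so the gap
survives. \qed

\paragraph{Proof of the Corollary:}
Use the theorem with $\alpha=1.133$. Part (i) is immediate.

For (ii), one can simulate $(\theta,X)$ from a listed prior and evaluate
$\hat\theta=\E[\theta\mid X]$ in polynomial time. The variable
$\max_j\theta_j-\max_j\hat\theta_j$ has mean $\cR(\pi,\Sigma)$. Its absolute
value is at most $\|Z-\E[Z\mid X]\|_\infty$, whose second moment is
$O(\log J)$. The average of $J$ draws thus estimates $\cR(\pi,\Sigma)$ to
within $o(1)$ with high probability. This separates
$\cR(\pi,\Sigma)\ge1.133v/1.13$ from $\cR(\pi,\Sigma)\le v$.

For (iii), the least sample size is $\lceil V(\Sigma)^2/\epsilon^2\rceil$.
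Take $\epsilon=1/J$ and note that $1.133^2>1.28$.

For (iv), Theorem \ref{thm:indep} gives
$V(\sigma^2I)=(1+o(1))\sigma\sqrt{2\log J}$. Choose $\sigma$ so that this is
$(1.064+o(1))v$, and note that $1.06\cdot1.064<1.133$. \qed

\subsection{Proof of Theorem \ref{thm:indep} and Its Corollary}
\label{app:indep}

Let $y_j$ attain the minimum in \eqref{eq:hurdle} at $v=v^*$, and let
$\varphi=\Phi'$. The first-order condition is
\begin{equation}\label{eq:foc}
\Phi(y_j)^2/\varphi(y_j)=v^*/\sigma_j .
\end{equation}
The function $\Phi^2/\varphi$ is increasing because
$2\varphi(y)+y\Phi(y)>0$, and its value at zero is less than one.

\paragraph{Proof of (i):}
Take any rule $\phi$. By \eqref{eq:vstar}, some arm $j$ is selected at
$\theta=0$ with probability at most $\bar\Phi(c_j/\sigma_j)$. Let
$\Delta=c_j-\sigma_jy_j=v^*/\Phi(y_j)>0$. By the Neyman--Pearson lemma, at
$\theta=\Delta e_j$ the rule fails to select $j$ with probability at least
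$\Phi((c_j-\Delta)/\sigma_j)=\Phi(y_j)$. Its regret there is at least $v^*$.

For the upper bound, let $k$ be a best arm. The rule $\phi^*$ is invariant
to common shifts, so assume $\theta_k=0$. Put
\[
S=\max_{j\ne k}(X_j-c_j),\qquad S_0=\max_{j\ne k}(Z_j-c_j).
\]
If arm $i$ attains $S$, then $-\theta_i=Z_i-c_i-S\le S_0-S$. Condition on
$(Z_j)_{j\ne k}$ and put $y=(S+c_k)/\sigma_k$. The rule selects $i$ with
probability $\Phi(y)$ and otherwise selects $k$. By \eqref{eq:hurdle}, the
conditional regret is at most
\[
(S_0-S)\Phi(y)=S_0\Phi(y)+(c_k-\sigma_ky)\Phi(y)\le(S_0)_++v^* .
\]
Finally, $(S_0)_+\le\sum_j(Z_j-c_j)_+$.

\paragraph{Proof of (ii):}
By \eqref{eq:foc}, every $y_j$ is positive, so $c_j\ge v^*$. Integrating the
inequality $\bar\Phi(s+x)\le e^{-sx}\bar\Phi(s)$ over $x\ge0$ gives
$\E(Z_j-c_j)_+\le(\sigma_j^2/c_j)\bar\Phi(c_j/\sigma_j)$. Sum over $j$ and
use \eqref{eq:vstar}. If $\sigma_i>\sigma_j$, then
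$c_j\le\sigma_jy_i+v^*/\Phi(y_i)<c_i$.

\paragraph{Proof of (iii):}
Equation \eqref{eq:foc} gives $y_j=(1+o(1))\sqrt{2\log(v^*/\sigma_j)}$ and
\[
0\le c_j-v^*-\sigma_jy_j
=\sigma_j\Phi(y_j)\bar\Phi(y_j)/\varphi(y_j)\le\sigma_j/y_j .
\]
The claim follows. \qed

\paragraph{Proof of the Corollary:}
Let $\lambda=\sqrt{2\log J}$. Some term of \eqref{eq:vstar} is at most
$1/J$, and some term is at least $1/J$. The ratio $c_j/\sigma_j$ is a fixed
increasing function of $v^*/\sigma_j$, and by (iii) the two are
asymptotically equal. Hence
$(\underline\sigma-o(1))\lambda\le v^*\le(1+o(1))\lambda$. Parts (i) and
(ii) give the first claim.

In the example, $c_1>0$, so $(J-1)\bar\Phi(c_2)\in[1/2,1]$ and
$c_2=\lambda+o(1)$. By the theorem,
$V(\Sigma)=\lambda-(1+o(1))\sqrt{\log\log J}$. Take $\theta=\Delta e_1$ with
$\Delta=\lambda-1-\underline\sigma\sqrt{2\log\lambda}$. The empirical
success rule selects arm 1 with probability at most
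\[
\Phi(\lambda-1)^{J-1}+\bar\Phi(\sqrt{2\log\lambda})=O(1/\lambda).
\]
Its regret is thus at least
$\lambda-(\underline\sigma+o(1))\sqrt{\log\log J}$. \qed

\section{Other Results Used in the Proofs}\label{app:other}

\begin{thm}[Label Cover; \citealp{ALMSS,Raz,Feige}]\label{thm:lc}
For every $\epsilon>0$ there are integers $q,D$ and a polynomial-time map
with the following properties. It takes a 3SAT formula to a simple bipartite
graph on $\mathcal U\cup\mathcal V$, in which every $u\in\mathcal U$ has
degree $D$, and to maps $\psi_{uv}:[q]\to[q]$, one for each edge. A labeling
$\beta:\mathcal U\cup\mathcal V\to[q]$ satisfies the edge $uv$ if
$\psi_{uv}(\beta(u))=\beta(v)$. If the formula is satisfiable, some labeling
satisfies all edges. Otherwise, no labeling satisfies more than a fraction
$\epsilon$ of them.
\end{thm}

\begin{thm}[Strong Extractors of Linear Degree; \citealp{Zuckerman}]
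\label{thm:ext}
For all $\delta,\epsilon\in(0,1)$ and all sufficiently large $l$, there is a
polynomial-time computable map
$\mathrm{Ext}:\{0,1\}^l\times[\tau]\to\{0,1\}^m$, with $m\ge\delta l/2$ and
$\tau\le C_{\delta,\epsilon}\,l$, that has the following property. If $c$ is
uniform on a set of at least $2^{\delta l}$ strings and $i$ is independent
and uniform on $[\tau]$, then $(i,\mathrm{Ext}(c,i))$ is within $\epsilon$
of uniform in total variation.
\end{thm}

\begin{thm}[Filtering Identities]\label{thm:filter}
Consider the process \eqref{eq:process}.

(i) \citep{FKK} The innovation
$\bar W_\gamma=Y_\gamma-\int_0^\gamma\hat\mu_r\,dr$ is an
$(\F_\gamma)$-Brownian motion, and
\[
d\Pr(U=u\mid\F_\gamma)
=\big\langle\operatorname{Cov}(\one\{U=u\},\mu\mid\F_\gamma),\,
d\bar W_\gamma\big\rangle .
\]

(ii) \citep{Verdu} Let $b$ be constant, and let $P,Q$ be laws of $\mu$ with
finite second moments. Let $P_\gamma,Q_\gamma$ be the resulting laws of
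$Y_\gamma$, and let $\hat\mu^P_\gamma,\hat\mu^Q_\gamma$ be the posterior
means as functions of $Y_\gamma$. Then
\[
\KL(P_\gamma\|Q_\gamma)
=\frac12\int_0^\gamma\E_P|\hat\mu^P_r-\hat\mu^Q_r|^2\,dr .
\]
\end{thm}

We also use three standard facts about a standard normal vector $G$.

\smallskip\noindent
(G1) Let $h_1,\dots,h_m$ be 1-Lipschitz functions with $\E h_i(G)=0$. Then
$\Pr(h_i(G)>x)\le e^{-x^2/2}$ for $x\ge0$. Consequently, for $m\ge2$,
$\E\max_ih_i(G)\le\sqrt{2\log m}$ and
$\E(\max_ih_i(G)-\sqrt{2\log m})_+\le1$, and $\max_i|h_i(G)|$ has $L^4$ norm
$O(\sqrt{\log m})$.

\smallskip\noindent
(G2) If $h$ is 1-Lipschitz, then
$\int h\,dP\le\E h(G)+\sqrt{2\KL(P\|\N(0,I))}$ for every law $P$.

\smallskip\noindent
(G3) In dimension $d\ge2$, if $|z|\le1$ and $\beta\in[0,1]$, then
$\Pr(\ip{z}{G}>\beta|G|)\le(1-\beta^2)^{(d-1)/2}$.

\end{document}
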